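\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm{d}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Node-Wise Stability of Generalized Proportional Allocation Policies Inside and Outside the Stability Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized Proportional Allocation (GPA) policies are known to keep the queues of a dynamical flow network bounded when the demand is constant and lies in the interior of the stability region. We remove the restriction on the size of the demand. We allow arbitrary phases and bounded propagation delays, and assume that every cell is reachable from an exogenous inflow. For constant inflows and routing, a nonlinear traffic equation sorts the nodes into underloaded, critical, and overloaded ones. We prove that, along every solution, the queues at a node stay bounded if and only if the node is underloaded. They then approach an explicit polytope, even if the queues at all other nodes diverge. The underloaded nodes remain stable under all sufficiently small time-varying perturbations of the inflows and the routing. For constant inflows and routing we also obtain the expansion $x(t)=gt+h\sqrt t+o(\sqrt t)$ of the queue lengths, where $g$ and $h$ depend on neither the initial condition nor the delays. In the interior of the stability region, we strengthen the known convergence to a set into exponential convergence of each solution to a single equilibrium.
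\end{abstract}

\section{Introduction}\label{sec:intro}

A large transportation network is rarely free of bottlenecks. If one junction receives more traffic than it can serve, no controller keeps all queues bounded, and a guarantee of maximal stability says nothing about the other junctions. A resilient controller should confine the congestion, so that junctions with spare capacity keep working. This is not automatic when the routing has cycles, because a congested junction stores an unbounded backlog and feeds the others at rates that depend on its composition.

We address this question for the Generalized Proportional Allocation (GPA) policies of Nilsson and Como \cite{NC}. Their main result \cite[Theorem 1]{NC} concerns a network without propagation delays, with constant inflow vector $\lambda$ and routing matrix $R$ that are in-connected and out-connected. It states that, if $a=(I-R^T)^{-1}\lambda$ lies in the interior of the stability region $\mc Z$, then every solution is bounded and approaches a limit set. Propagation delays are left there for future work.

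We keep in-connectedness, drop both out-connectedness and the condition on $a$, and allow bounded distributed delays. The contributions are as follows.
\begin{itemize}
\item For constant $(\lambda,R)$, we give a necessary and sufficient condition for the stability of each single node, and determine all queue lengths up to $o(\sqrt t)$ (Theorem~\ref{th:main}(i)--(ii)). In particular, a node that can serve its own part of $a$ with capacity to spare is stable whatever the load on the others.
\item Under the hypotheses of \cite{NC}, each solution converges to a single equilibrium, exponentially fast and for all bounded delays (Theorem~\ref{th:main}(iii)).
\item Stable nodes remain stable under small persistent variations of the inflows and the routing, even while other nodes diverge (Theorem~\ref{th:robust}).
\end{itemize}

GPA is a form of proportional fairness with an overhead term. The entropy-like Lyapunov function of \cite{NC}, which we adapt, descends from Bramson \cite{Bramson} and Massouli\'e \cite{Massoulie}; see \cite{Walton,BDW} for multihop switched networks. Vlasiou, Zhang, and Zwart \cite{VZZ} prove exponential convergence for the critically loaded proportionally fair fluid model with routing, when all exogenous inflows are positive and there is neither overhead nor delay. Our proof of Theorem~\ref{th:main}(iii) follows the scheme of \cite{Bramson,VZZ}, in which the Lyapunov function is bounded by its dissipation. The overhead changes the critical case, where the queues turn out to grow like $\sqrt t$.

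Outside the stability region, Goodman and Massey \cite{GM} identify the stable nodes of a Jackson network through a nonlinear traffic equation, which ours extends; see also \cite{CM}. There, queues do not compete for service. Overload in flow networks with monotone routing is studied in \cite{CLS}. Linear growth rates for overloaded fair-sharing and max-weight systems are studied in \cite{EBZ,BEZ,SW}. The term $gt$ in our expansion is a statement of this kind. Such a statement cannot tell a bounded queue from one that diverges sublinearly, and most of our work goes into this distinction.

Travel times under fixed-time signal control are treated in \cite{HS}. Our handling of delays is modeled on the logarithmic Lyapunov--Krasovskii functionals for reaction networks of Lipt\'ak et al.\ \cite{LHPS}, and Lemma~\ref{lem:osc} is in the spirit of the oscillation inequalities for Skorokhod problems \cite{BEK}. We combine these ideas with a dissipation inequality around a moving reference flow, and with an argument across time scales that excludes sudden releases of backlog.

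After fixing notation, we describe the model in Section~\ref{sec:model} and construct the limit flows in Section~\ref{sec:limit}. Section~\ref{sec:stability} contains the main results and their proofs, and Section~\ref{sec:examples} two examples in closed form. The lemmas are proved in the Appendix.

\subsection{Notation}
Inequalities between vectors and logarithms of vectors are entrywise, $\1$ is the all-one vector, $\|\cdot\|$ is the Euclidean norm, and $0\log0=0$. The restriction of a vector $v$ to an index set $\mc B$ is $v_{\mc B}$. The convex cone generated by a set $\mc Y$ is $\cone\mc Y$. We use the nonnegative functions
$$\phi(r)=r\log r-r+1\,,\qquad \psi(r)=r-1-\log r\,.$$
The bound $\log r\le r-1$ gives $\phi(r)\le(r-1)^2$. Applied to $\sqrt{r/r'}$, it also gives
\begin{equation}\label{eq:young}
r'\log r\le\Theta(r',r):=\phi(r')+r-1-(\sqrt{r'}-\sqrt r)^2\,,\qquad r'\ge0,\ r>0\,.
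\end{equation}

\section{Dynamical flow network model}\label{sec:model}

We use the model of \cite{NC} and add travel times. The links $i\in\mc E$ of a finite directed multigraph are called cells. Cell $i$ has capacity $c_i>0$, queue length $x_i$, and outflow $z_i$, and $C=\diag(c)$. Let $\mc E_k$ be the set of cells entering node $k$, and $\mc V$ the set of nodes with $\mc E_k\neq\emptyset$. We write $v^{(k)}$ for the block of a vector $v$ that belongs to node $k$, and $X_k=\1^Tx^{(k)}$ for the total queue length there.

The phases of node $k$ are the columns of a binary matrix $P^{(k)}$, whose rows are indexed by $\mc E_k$ and are all nonzero. Phases may overlap. Let $P$ be the block-diagonal matrix with blocks $P^{(k)}$, and let $\mc U=\{\nu\ge0\mid \1^T\nu^{(k)}\le1,\ k\in\mc V\}$ be the set of time allocations to the phases. Given overhead parameters $\xi_k>0$, the GPA policy is
\begin{equation}\label{eq:gpa}
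\omega(x)=\argmax_{\nu\in\mc U}H(x,\nu)\,,\qquad
H(x,\nu)=\sum_{i\in\mc E}x_i\log(CP\nu)_i+\sum_{k\in\mc V}\xi_k\log\big(1-\1^T\nu^{(k)}\big)\,.
\end{equation}
The state, the control $u$, and the outflows are tied by
\begin{equation}\label{eq:constr}
x\ge0\,,\qquad u\in\omega(x)\,,\qquad 0\le z\le CPu\,,\qquad x^T(CPu-z)=0\,.
\end{equation}

The nominal demand consists of an exogenous inflow vector $\lambda\ge0$ and a routing matrix $R\ge0$ with $R\1\le\1$. The entry $R_{ji}$ is the fraction of the outflow of $j$ that is sent to $i$. The following is assumed throughout.

\begin{assumption}[In-connectedness]\label{as:in}
For every cell $i$ there are cells $i_0,\dots,i_l=i$, with $l\ge0$, such that $\lambda_{i_0}R_{i_0i_1}\cdots R_{i_{l-1}i_l}>0$.
\end{assumption}

The travel time from the queue in $j$ to the queue in $i$ is distributed according to a probability measure $\pi_{ji}$ on $[0,\theta]$, where $\theta<\infty$ is arbitrary. If $\hat\lambda(t)$ and $\hat R(t)$ are the actual inflow vector and routing matrix, then
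\begin{equation}\label{eq:dyn}
\dot x_i(t)=\hat\lambda_i(t)+\sum_{j\in\mc E}\int\hat R_{ji}(t-\tau)z_j(t-\tau)\,\pi_{ji}(\de\tau)-z_i(t)\,,\qquad i\in\mc E\,.
\end{equation}

\begin{definition}
Let $0\le\eps\le1$. An \emph{$\eps$-solution} is a triple $(x,u,z)$, with $x$ locally absolutely continuous and $u,z$ measurable, that satisfies \eqref{eq:constr} for $t\ge0$ and \eqref{eq:dyn} for almost all $t\ge0$. Here $\hat\lambda$ and $\hat R$ are any nonnegative measurable functions whose entries stay within $\eps$ of those of $\lambda$ and $R$, and the history of $z$ on $[-\theta,0)$ is arbitrary subject to $0\le z\le c$. A \emph{solution} is a $0$-solution.
\end{definition}

For $\eps=\theta=0$ this is the closed loop of \cite{NC}. As in that paper, the results hold for every solution, and we do not study existence or uniqueness; see \cite{CN} for Lipschitz controllers without delay. Since $0\le z\le c$, the states of all $\eps$-solutions share a Lipschitz constant.

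\section{Limit flows and classification of the nodes}\label{sec:limit}

In this section we construct, from the network data alone, the vectors that appear in the main results. For $v\in\R^{\mc E}$, define the \emph{load} on node $k$ as
$$\rho_k(v)=\max_{y\in\mc Y_k}y^Tv^{(k)}\,,\qquad \mc Y_k=\big\{y\in\R_+^{\mc E_k}\mid (P^{(k)})^T\diag(c^{(k)})y\le\1\big\}\,.$$
The set $\mc Y_k$ is a polytope, on which $y_i\le1/c_i$. By linear programming duality, for $v\ge0$ the load is the least total time $\1^T\nu^{(k)}$, $\nu\ge0$, for which $(CP\nu)^{(k)}\ge v^{(k)}$. Hence the stability region of \cite{NC} is
$$\mc Z=\{v\ge0\mid\rho_k(v)\le1,\ k\in\mc V\}\,.$$
For $f\ge0$, let
$$\Pi(f)=\argmin_{v\in\mc Z}\sum_{i\in\mc E}\Big(f_i\log\frac{f_i}{v_i}-f_i+v_i\Big)$$
be the relative entropy projection on $\mc Z$. A minimizer vanishes exactly where $f$ does, and the objective is strictly convex in the other entries. So $\Pi(f)$ is a single point, and $\Pi(f)=f$ for $f\in\mc Z$.

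\begin{proposition}[Traffic equation]\label{prop:traffic}
The equation
\begin{equation}\label{eq:traffic}
z^*=\Pi(\lambda+R^Tz^*)
\end{equation}
has exactly one solution, and $z^*>0$. Define
$$g=\lambda-(I-R^T)z^*\,,\qquad\mu_i=g_i/z_i^*\,,\qquad \mc Y_k^*=\{y\in\mc Y_k\mid y^Tz^{*(k)}=\rho_k(z^*)\}\,.$$
Let $\mc N=\prod_k\mc N_k$, where $\mc N_k=\cone\mc Y_k^*$ if $\rho_k(z^*)=1$ and $\mc N_k=\{0\}$ otherwise. Then $\mu\in\mc N$, so that $g\ge0$, and
\begin{equation}\label{eq:normal}
p^T(v-z^*)\le0\,,\qquad p\in\mc N,\ v\in\mc Z\,.
\end{equation}
\end{proposition}

\begin{IEEEproof}
The objective defining $\Pi$ is jointly lower semicontinuous in $(f,v)$, and continuous in $f$ when $v>0$. If $f^n\to f$, every limit point of $\Pi(f^n)$ is therefore at least as good for $f$ as every positive $v\in\mc Z$, and by approximation as every $v\in\mc Z$. So $\Pi$ is continuous, and Brouwer's theorem gives a solution $z^*\in\mc Z$. It is positive by Assumption~\ref{as:in}. The normal cone to the polytope $\mc Z$ at $z^*>0$ is $\mc N$, which gives \eqref{eq:normal}. The gradient of the objective at $z^*$ is $-\mu$, so $\mu\in\mc N$.

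Let $z'$ be another solution, with vectors $g'$ and $\mu'$, and put $r_i=z_i'/z_i^*$. We have $g_i'=\lambda_i+\sum_jR_{ji}z_j^*r_j-z_i^*r_i$. By \eqref{eq:young},
$$g_i'\log r_i\le\sum_jR_{ji}z_j^*\phi(r_j)-z_i^*\phi(r_i)+g_i(r_i-1)-Q_i\,,$$
where $Q_i=\lambda_i(1-\sqrt{r_i})^2+\sum_jR_{ji}z_j^*(\sqrt{r_j}-\sqrt{r_i})^2$. Sum over $i$ and use $R\1\le\1$, $\log r\ge1-1/r$, and \eqref{eq:normal} for both solutions:
$$0\le\mu'^T(z'-z^*)\le\sum_ig_i'\log r_i\le\mu^T(z'-z^*)-\sum_iQ_i\le-\sum_iQ_i\,.$$
Thus all $Q_i$ vanish, and Assumption~\ref{as:in} gives $r=\1$.
\end{IEEEproof}

If each node has one incoming cell, \eqref{eq:traffic} is the equation $z^*=\min\{c,\lambda+R^Tz^*\}$ of \cite{GM}.

\begin{definition}
Node $k$ is \emph{underloaded} if $b_k:=1-\rho_k(z^*)>0$, \emph{critical} if $b_k=0$ and $g^{(k)}=0$, and \emph{overloaded} if $g^{(k)}\ne0$.
\end{definition}

Since $g^{(k)}=0$ when $b_k>0$, every node is of exactly one type. The types depend on neither $\xi$ nor the delays. To describe the next order, let
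$$\rho_k'(d)=\max_{y\in\mc Y_k^*}y^Td^{(k)}\,,\qquad S=\diag(z^*)^{-1}\big(2(I-R^T)+\diag(\mu)\big)\,.$$

\begin{proposition}[Correction term]\label{prop:corr}
We have $d^TSd>0$ for all $d\ne0$. There is exactly one $d\in\R^{\mc E}$ such that $q=-Sd$ satisfies the following conditions, where all vectors are restricted to the node $k$ in question.
\begin{itemize}
\item If $k$ is underloaded, then $q=0$.
\item If $k$ is critical, then $\sigma_k:=-\rho_k'(d)>0$, and $q=(\xi_k/\sigma_k)\bar y$ for some $\bar y\in\mc Y_k^*$ with $\bar y^Td=-\sigma_k$.
\item If $k$ is overloaded, then $\rho_k'(d)\le0$, $\mu^Td=q^Td=0$, and $q\in\cone\mc Y_k^*+\R\mu$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
With $w_i=d_i/z_i^*$, the identity $z_i^*+g_i=\lambda_i+\sum_jR_{ji}z_j^*$ gives
$$d^TSd=\sum_i\lambda_iw_i^2+\sum_{i,j}R_{ji}z_j^*(w_i-w_j)^2+\sum_j\Big(1-\sum_iR_{ji}\Big)z_j^*w_j^2\,.$$
By Assumption~\ref{as:in}, this is positive for $d\neq0$. Let $\Phi=\sum_k\Phi_k$, where $\Phi_k=0$ at underloaded nodes. At critical nodes let $\Phi_k(d)=-\xi_k\log(-\rho_k'(d))$ if $\rho_k'(d)<0$, and $+\infty$ otherwise. At overloaded nodes let $\Phi_k$ be $0$ on the polyhedral cone $\{\rho_k'(d)\le0,\ (\mu^{(k)})^Td^{(k)}=0\}$ and $+\infty$ elsewhere. The polar of this cone is $\cone\mc Y_k^*+\R\mu^{(k)}$. The function $\Phi$ is proper, closed, and convex, and the listed conditions say exactly that $-Sd\in\partial\Phi(d)$. Equivalently, $d=\mathrm{prox}_{\iota\Phi}(d-\iota Sd)$ for $\iota>0$. Proximal maps are nonexpansive, and $\|I-\iota S\|<1$ for small $\iota$, so there is exactly one fixed point.
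\end{IEEEproof}

From now on $d$ and $q$ denote these vectors, and
\begin{equation}\label{eq:h}
h=-2(I-R^T)d\,,\qquad\text{that is,}\qquad h_i=z_i^*q_i+\mu_id_i\,.
\end{equation}
At a critical node, $\1^Th^{(k)}=\xi_k/\sigma_k>0$. If no node is critical, then $d=h=0$.

\section{Generalized proportional allocation controls and node-wise stability}\label{sec:stability}

For an underloaded node $k$, define the polytope
$$\mc X_k^*=\Big\{\frac{\xi_k}{b_k}\diag(z^{*(k)})\,y\ \Big|\ y\in\mc Y_k^*\Big\}\,.$$
The first theorem describes the closed loop for constant inflows of any size.

\begin{theorem}\label{th:main}
Let $(\lambda,R)$ satisfy Assumption~\ref{as:in}. For arbitrary phases and bounded delays, every solution of \eqref{eq:gpa}--\eqref{eq:dyn} with $\eps=0$ has the following properties.
\begin{enumerate}
\item[(i)] As $t\to\infty$,
$$x(t)=gt+h\sqrt t+o(\sqrt t)\,,\qquad\text{and}\qquad\int_1^\infty\Big\|z(t)-z^*-\frac d{\sqrt t}\Big\|^2\de t<\infty\,.$$
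\item[(ii)] The queues at node $k$ are bounded if and only if $k$ is underloaded, and then $\dist(x^{(k)}(t),\mc X_k^*)\to0$. At a critical node $X_k(t)\sim(\xi_k/\sigma_k)\sqrt t$, and at an overloaded node $X_k(t)\sim(\1^Tg^{(k)})\,t$.
\item[(iii)] If all nodes are underloaded, there are $x^\infty\in\prod_k\mc X_k^*$ and $K<\infty$ such that $\|x(t)-x^\infty\|\le Ke^{-\gamma t}$ for $t\ge0$. The rate $\gamma>0$ does not depend on the solution.
\end{enumerate}
\end{theorem}

The second theorem shows that the stability of the underloaded nodes is robust. The perturbations need not vanish or vary slowly.

\begin{theorem}\label{th:robust}
Let $(\lambda,R)$ satisfy Assumption~\ref{as:in}, and fix the phases and the bounded delays. For every $\eta>0$ there is $\eps>0$ such that every $\eps$-solution satisfies
$$\limsup_{t\to\infty}\int_{t-1}^t\|z(s)-z^*\|^2\de s\le\eta\,,\qquad\limsup_{t\to\infty}\dist\big(x^{(k)}(t),\mc X_k^*\big)\le\eta$$
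for every underloaded node $k$. In particular, the queues at these nodes are bounded.
\end{theorem}

The proofs rest on three lemmas. Below, $L$ denotes positive constants that depend only on the network data, including $\lambda,R,\xi,\theta$. Constants $K$, and those implicit in $O(\cdot)$, may also depend on the solution. All may change from line to line. Let
$$G(x)=\max_{\nu\in\mc U}H(x,\nu)\,,\qquad\tilde H(x,v)=\sum_ix_i\log v_i+\sum_k\xi_k\log(1-\rho_k(v))\,.$$

\begin{lemma}\label{lem:gpa}
The function $G$ is continuous on $\R_+^{\mc E}$. If $(x,u,z)$ satisfies \eqref{eq:constr}, then for each node $k$ there is $y\in\mc Y_k$ such that
\begin{equation}\label{eq:kkt}
y^Tz^{(k)}=\rho_k(z)=\frac{X_k}{X_k+\xi_k}\,,\qquad x_i=(X_k+\xi_k)y_iz_i\,,\quad i\in\mc E_k\,.
\end{equation}
Moreover, if $v\ge0$ is positive on the support of $x$ and $\rho_k(v)<1$ for all $k$, then
\begin{equation}\label{eq:opt}
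G(x)=\tilde H(x,z)\ge\tilde H(x,v)+\sum_{i:\,x_i>0}x_i\psi(v_i/z_i)\,.
\end{equation}
\end{lemma}

A \emph{reference flow} is a $C^1$ function $z^\circ$ on $[t_0-\theta,\infty)$, for some $t_0\ge0$, with $z^*/2\le z^\circ\le2z^*$. Given an $\eps$-solution, define for $t\ge t_0$
\begin{align*}
V^\circ(t)&=G(x(t))-x(t)^T\log z^\circ(t)\,,&
D^\circ(t)&=\|z(t)-z^\circ(t)\|^2+\int_{t-\theta}^t\|z-z^\circ\|^2\,,\\
g_i^\circ(t)&=\lambda_i+\sum_jR_{ji}\int z_j^\circ(t-\tau)\pi_{ji}(\de\tau)-z_i^\circ(t)\,,&
\Gamma^\circ(t)&=\sum_i\frac{g_i^\circ(z_i-z_i^\circ)-x_i\dot z_i^\circ}{z_i^\circ}\,.
\end{align*}

\begin{lemma}\label{lem:energy}
There are $\alpha,L>0$, depending only on the network data, such that for all $\eps$-solutions, all reference flows, and $t_0\le s\le t$,
$$V^\circ(t)+\alpha\int_s^tD^\circ\le V^\circ(s)+LD^\circ(s)+L\eps(t-s)+\int_s^t\Gamma^\circ\,.$$
\end{lemma}

For the constant reference $z^\circ=z^*$ we write $V$ and $D$, and we put $\Delta=\|z-z^*\|$. In this case $\Gamma^\circ=\mu^T(z-z^*)\le0$ by \eqref{eq:normal}. Hence, whatever the load,
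\begin{equation}\label{eq:energy}
V(t)+\alpha\int_s^tD\le V(s)+LD(s)+L\eps(t-s)\,,\qquad0\le s\le t\,.
\end{equation}

Fix $\delta\in(0,1]$ so small that $\|v-z^*\|\le\delta$ has three consequences: $z^*/2\le v\le2z^*$; $1-\rho_k(v)\ge b_k/2$ at underloaded nodes; and, at all nodes, every maximizer of $y^Tv^{(k)}$ over $\mc Y_k$ lies in $\mc Y_k^*$. The last one can be arranged because $\mc Y_k$ has finitely many vertices, and it gives $\rho_k(v)=\rho_k(z^*)+\rho_k'(v-z^*)$. By \eqref{eq:kkt}, whenever $\Delta\le\delta$ the ratios $p_i=x_i/z_i$ satisfy
\begin{equation}\label{eq:near}
p^{(k)}=(X_k+\xi_k)\,y=\frac{\xi_k}{1-\rho_k(z)}\,y\qquad\text{for some }y\in\mc Y_k^*\text{ with }y^Tz^{(k)}=\rho_k(z)\,.
\end{equation}
The last lemma bounds past queue lengths by present ones.

\begin{lemma}\label{lem:osc}
The following holds if $\delta$ is small enough, depending only on the network data. Let $\mc E=\mc A\cup\mc B$ be a partition with $g_{\mc B}=0$. For every $\eps$-solution and all $0\le s\le t$ with $\Delta(s)\le\delta$,
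$$\|x_{\mc B}(s)\|\le L\Lambda\,,\qquad\text{where}\qquad\Lambda=1+\|x_{\mc B}(t)\|+\int_s^t\|(z-z^*)_{\mc A}\|+\eps(t-s)\,.$$
\end{lemma}

We fix such a $\delta$ and record some estimates that both proofs use. For $t\ge2$, apply \eqref{eq:opt} with $v^{(k)}=(1+b_k)z^{*(k)}$ at underloaded nodes and $v^{(k)}=(1-1/t)z^{*(k)}$ at the others. Since $x(t)=O(t)$, this gives $V(t)\ge\sum_kX_k(t)\log(1+b_k)-K\log t$. By \eqref{eq:energy},
\begin{equation}\label{eq:rough}
\sum_{k:\,b_k>0}X_k(t)+\int_0^tD\le K\log t+L\eps t\,,\qquad t\ge2\,.
\end{equation}
Subtracting the definition of $g$ from \eqref{eq:dyn} yields
\begin{equation}\label{eq:mass}
\int_s^t\|\dot x-g\|\le L\int_{s-\theta}^t\Delta+L\eps(t-s)\,,
\end{equation}
so that, by \eqref{eq:rough} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:roughx}
\|x(t)-gt\|\le K\sqrt{t\log t}+L\sqrt\eps\,t\,,\qquad t\ge2\,.
\end{equation}
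Finally, let $k$ be underloaded and suppose that $E(t):=\int_{t-1}^tD\le\delta^2$. Choose $s\in[t-1,t]$ with $D(s)\le E(t)$. By \eqref{eq:near}, $\dist(x^{(k)}(s),\mc X_k^*)\le L\Delta(s)$. Since $g^{(k)}=0$ and $\int_{s-\theta}^t\Delta^2\le2E(t)$, \eqref{eq:mass} gives
\begin{equation}\label{eq:dist}
\dist\big(x^{(k)}(t),\mc X_k^*\big)\le L\big(\sqrt{E(t)}+\eps\big)\,.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
(i) Put $\beta=t^{-1/2}$ and take the reference flow $z^\circ=z^*+\beta d$, with $t_0$ large. Let
$$\kappa=\sum_{k\text{ overloaded}}\xi_k+\frac12\sum_{k\text{ critical}}\xi_k\,.$$
We shall show that, for $t\ge t_0$,
\begin{align}
V^\circ(t)&\ge-\kappa\log t-K\,,\label{eq:lower}\\
\Gamma^\circ(t)&\le-\kappa/t+K\beta(\beta^2+\Delta^2)\log t\,.\label{eq:upper}
\end{align}

For \eqref{eq:lower}, apply \eqref{eq:opt} with $v=z^\circ$ at underloaded and critical nodes, and $v=(1-1/t)z^\circ$ at overloaded nodes. We have $\rho_k(z^\circ)=\rho_k(z^*)+\beta\rho_k'(d)$. So $1-\rho_k(v)$ is at least $b_k/2$, $\beta\sigma_k$, and $1/t$ in the three cases, while $X_k\log(1-1/t)$ is bounded. This proves \eqref{eq:lower}.

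For \eqref{eq:upper}, note that $\dot z^\circ=-\beta^3d/2$ and, since the delays are bounded,
\begin{equation}\label{eq:gcirc}
g^\circ=g+\tfrac\beta2h+O(\beta^3)\,.
\end{equation}
With \eqref{eq:h} this gives
\begin{equation}\label{eq:exp1}
\frac{g_i^\circ}{z_i^\circ}=\mu_i+\frac\beta2q_i-\frac\beta2\frac{\mu_id_i}{z_i^*}+O(\beta^2)\,.
\end{equation}
In particular $\Gamma^\circ=\mu^T(z-z^*)+O(\beta)\le K\beta$, which implies \eqref{eq:upper} at times when $\Delta>\delta$.

Suppose now that $\Delta\le\delta$, and let $p$ be as in \eqref{eq:near}. By \eqref{eq:roughx},
$$\frac{\beta^2p_i}{z_i^\circ}=\frac{x_i/t}{z_iz_i^\circ}=\frac{\mu_i}{z_i^*}+O\big(\beta\sqrt{\log t}+\Delta\big)\,.$$
Write $x_i/z_i^\circ=p_i+p_i(z_i-z_i^\circ)/z_i^\circ$ and use $z-z^\circ=O(\beta+\Delta)$ to obtain
$$-\frac{x_i\dot z_i^\circ}{z_i^\circ}=\frac{\beta^3}2p_id_i+\frac\beta2\frac{\mu_id_i}{z_i^*}(z_i-z_i^\circ)+O\big(\beta(\beta+\Delta)^2\sqrt{\log t}\big)\,.$$
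The middle term cancels the contribution of the third term of \eqref{eq:exp1}. Therefore
$$\Gamma^\circ=\sum_k\Gamma_k+O\big(\beta(\beta+\Delta)^2\sqrt{\log t}\big)\,,\qquad
\Gamma_k=\Big(\mu+\frac\beta2q\Big)^T(z-z^\circ)+\frac{\beta^3}2(X_k+\xi_k)\,y^Td\,.$$
In $\Gamma_k$, and in the three cases below, all vectors are restricted to node $k$. Since $y\in\mc Y_k^*$, we have $y^Td\le\rho_k'(d)$.

If $k$ is underloaded, then $\mu=q=0$, and $\Gamma_k=O(\beta^3\log t)$ by \eqref{eq:rough}.

If $k$ is critical, then $\mu=0$ and $q=(\xi_k/\sigma_k)\bar y$. Also $\bar y^Tz^\circ=1-\beta\sigma_k$ and $\bar y^Tz\le\rho_k(z)=1-\xi_k/(X_k+\xi_k)$. With $\chi=\beta\sigma_k(X_k+\xi_k)/\xi_k>0$, we get
$$\Gamma_k\le\frac{\xi_k\beta^2}2\Big(1-\frac1\chi-\chi\Big)\le-\frac{\xi_k}{2t}\,.$$

If $k$ is overloaded, then $v=\mu+\beta q/2$ lies in $\cone\mc Y_k^*$ for large $t$, because $\mu\in\cone\mc Y_k^*$ and $q\in\cone\mc Y_k^*+\R\mu$. Hence $v$ is $v^Tz^*$ times an element of $\mc Y_k^*$. Moreover $v^Td=0$ and $y^Td\le0$. By \eqref{eq:kkt} and \eqref{eq:roughx},
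$$\Gamma_k\le(v^Tz^*)(\rho_k(z)-1)=-\big(\1^Tg+O(\beta)\big)\frac{\xi_k}{X_k+\xi_k}=-\frac{\xi_k}t+O\big(\beta^3\sqrt{\log t}\big)\,.$$
Summing over the nodes proves \eqref{eq:upper}.

The last term of \eqref{eq:upper} is integrable on $[t_0,\infty)$, because by \eqref{eq:rough} its integral over $[2^j,2^{j+1}]$ is $O(j^22^{-j/2})$. Insert \eqref{eq:lower} and \eqref{eq:upper} in Lemma~\ref{lem:energy} with $s=t_0$. The terms $\kappa\log t$ cancel, and we get $\int_{t_0}^\infty D^\circ<\infty$. This is the second claim of (i). By \eqref{eq:dyn} and Minkowski's inequality, $\dot x-g^\circ$ is then square integrable at infinity, so its integral up to time $t$ is $o(\sqrt t)$. Integrating \eqref{eq:gcirc} gives the first claim.

(ii) The growth laws follow from (i) and the observation after \eqref{eq:h}. Part (i) also gives $E(t)\to0$, so \eqref{eq:dist} proves the claim for underloaded nodes.

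(iii) Here $g=0$. The function $W=V-\sum_k\xi_k\log b_k$ is nonnegative, by \eqref{eq:opt} with $v=z^*$. When $\Delta\le\delta$, the vector $y$ in \eqref{eq:near} satisfies $1-\rho_k(z)-b_k=-y^T(z-z^*)^{(k)}$. Then $\log r\le r-1$ gives
$$W=\sum_ix_i\log\frac{z_i}{z_i^*}+\sum_k\xi_k\log\frac{1-\rho_k(z)}{b_k}
\le\sum_k\xi_k\sum_{i\in\mc E_k}y_i(z_i-z_i^*)\Big(\frac{z_i/z_i^*}{1-\rho_k(z)}-\frac1{b_k}\Big)\le L\Delta^2\,.$$
By \eqref{eq:energy}, $F(s)=\int_s^\infty D$ is finite and $\alpha F(s)\le W(s)+LD(s)$. So $F(s)\le LD(s)$ when $\Delta(s)\le\delta$. When $\Delta(s)>\delta$ and $s$ is so large that $F(s)\le1$, we have $F(s)\le\delta^{-2}D(s)$. Since $\dot F=-D$ almost everywhere, $F(s)\le Ke^{-2\gamma s}$, with $\gamma>0$ depending only on the network data. By \eqref{eq:mass}, $\int_t^{t+1}\|\dot x\|\le Ke^{-\gamma t}$. Thus $x(t)$ converges at rate $\gamma$, and its limit lies in $\prod_k\mc X_k^*$ by (ii).
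\end{IEEEproof}

\medskip

For $\eps>0$, \eqref{eq:rough} controls only the long-run average of $D$. This leaves room for rare but ever longer bursts of outflow from congested nodes, which would make the queues downstream unbounded. The next proof excludes them.

\begin{IEEEproof}[Proof of Theorem~\ref{th:robust}]
Let $s\le t$ and $D(s)\le\delta^2$. Apply \eqref{eq:opt} at time $t$ with $v=z(s)$, and note that $\tilde H(x(t),z(s))=G(x(s))+(x(t)-x(s))^T\log z(s)$. Together with \eqref{eq:energy}, this gives
\begin{equation}\label{eq:local}
\sum_{i:\,x_i(t)>0}x_i(t)\,\psi\Big(\frac{z_i(s)}{z_i(t)}\Big)+\int_s^tD
\le L\Big(\sum_i|z_i(s)-z_i^*|\,|x_i(s)-x_i(t)|+D(s)+\eps(t-s)\Big)\,.
\end{equation}

By \eqref{eq:dist}, it suffices to show that the supremum of $\limsup_{t\to\infty}E(t)$ over all $\eps$-solutions tends to $0$ with $\eps$. Suppose not. Then there is $\eta_0>0$ and, for every $n$, a $(1/n)$-solution with $\limsup_tE(t)>\eta_0$. We omit the index $n$ from $x$, $z$, and $D$. By \eqref{eq:rough} and \eqref{eq:roughx}, we can choose $t_n\to\infty$ so that $x(t_n)/t_n\to g$ and the continuous functions
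$$e_n(T)=\frac1T\int_{t_n-T}^{t_n}D\,,\qquad1\le T\le t_n\,,$$
satisfy $e_n(1)\ge\eta_0$ and $e_n(t_n)\to0$.

\emph{Step 1: choice of a time scale.} A \emph{burst} consists of a subsequence, a level $\eta_1\in(0,\delta^2/2]$, and scales $T_n\in[1,t_n]$ such that
$$e_n(T_n)=\eta_1\,,\qquad e_n(T)\le\eta_1\quad\text{for }T_n\le T\le t_n\,,$$
and each ratio $x_i(t_n)/T_n$ has a limit in $[0,\infty]$. Every burst has $T_n/t_n\to0$, since $\eta_1T_n\le t_ne_n(t_n)$. Suppose that $\ell_n\in[1,t_n]$ and that $e_n(\ell_n)$ does not tend to $0$ along a given subsequence. Then a further subsequence carries a burst with $T_n\ge\ell_n$: take $\eta_1$ small and let $T_n$ be the largest $T$ with $e_n(T)\ge\eta_1$. The case $\ell_n=1$ shows that bursts exist.

Choose a burst for which $\mc A=\{i\mid x_i(t_n)/T_n\to\infty\}$ has the fewest elements, and let $\mc B=\mc E\setminus\mc A$. Every cell with $g_i>0$ is in $\mc A$, so $g_{\mc B}=0$.

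\emph{Step 2: long queues have steady outflows.} We claim that, for each fixed $M$,
\begin{equation}\label{eq:frozen}
\sup_{t_n-2MT_n\le t\le t_n}|z_i(t)-z_i^*|\to0\,,\qquad i\in\mc A\,.
\end{equation}
Let $i\in\mc A$ and $\ell_n=\min\{x_i(t_n),t_n\}$, so that $\ell_n/T_n\to\infty$. Then $e_n(\ell_n)\to0$. Otherwise there would be a burst with scales $T_n'\ge\ell_n$. As $T_n'/t_n\to0$, eventually $x_i(t_n)=\ell_n\le T_n'$. The set associated with this burst would then be contained in $\mc A\setminus\{i\}$, against minimality.

We can therefore choose $s_n\in[t_n-\ell_n,t_n-\ell_n/2]$ with $D(s_n)\to0$. Apply \eqref{eq:local} with $s=s_n$ and $t\in[t_n-2MT_n,t_n]$. Since the states share a Lipschitz constant, the right-hand side is $o(\ell_n)$ uniformly in $t$, and $x_i(t)\ge\ell_n/2$ for large $n$. So $\psi(z_i(s_n)/z_i(t))\to0$ uniformly. Since $z_i(s_n)\to z_i^*$, this proves \eqref{eq:frozen}.

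\emph{Step 3: short queues cannot sustain the burst.} Fix $M\ge2$, and let $s\in[t_n-2MT_n,t_n]$ satisfy $D(s)\le\delta^2$. By \eqref{eq:frozen} and Lemma~\ref{lem:osc}, $\|x_{\mc B}(s)\|+\|x_{\mc B}(t_n)\|\le K_1T_n$ for large $n$. Here $K_1$, and $K_2,K_3$ below, do not depend on $n$, $s$, or $M$. In \eqref{eq:local} with $t=t_n$, the cells in $\mc A$ and the term $\eps(t-s)$ contribute $o(T_n)$ to the right-hand side. Hence
\begin{equation}\label{eq:twice}
\frac1{T_n}\int_s^{t_n}D\le K_2\sqrt{D(s)}+o(1)\,.
\end{equation}
We use this twice. Since $e_n(2MT_n)\le\eta_1$, some $s\in[t_n-2MT_n,t_n-MT_n]$ has $D(s)\le2\eta_1\le\delta^2$. So $\int_{t_n-MT_n}^{t_n}D\le K_3T_n$ for large $n$. Consequently, some $s\in[t_n-MT_n,t_n-T_n]$ has $D(s)\le K_3/(M-1)$, which is at most $\delta^2$ for large $M$. For this $s$, letting $n\to\infty$ in \eqref{eq:twice} gives
$$\eta_1\le K_2\sqrt{K_3/(M-1)}\,.$$
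This is false for large $M$, which completes the proof.
\end{IEEEproof}

\medskip

We close the section by expressing the results in terms of the nominal flows used in \cite{NC}.

\begin{corollary}\label{cor:a}
Let Assumption~\ref{as:in} hold, let $I-R^T$ be invertible, and put $a=(I-R^T)^{-1}\lambda$.
\begin{enumerate}
\item[(i)] Every node with $\rho_k(a)<1$ is underloaded, whatever the loads on the other nodes.
\item[(ii)] If $a$ is in the interior of $\mc Z$, then $z^*=a$ and every solution converges exponentially fast to a point of $\prod_k\mc X_k^*$.
\item[(iii)] If $a$ is on the boundary of $\mc Z$, then every solution satisfies $x(t)/\sqrt t\to h\ne0$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The substochastic matrix $R$ has spectral radius less than one, so $a-z^*=(I-R^T)^{-1}g\ge0$. This gives (i), and also $a>0$. If $a\in\mc Z$, then $a$ solves \eqref{eq:traffic}, so $z^*=a$ and $g=0$. All nodes are then underloaded if $a$ is interior, and some node is critical otherwise. Now apply Theorem~\ref{th:main}.
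\end{IEEEproof}

\begin{remark}
The polytope $\mc X_k^*$ consists exactly of the local states at which \eqref{eq:constr} allows the outflow $z^{*(k)}$. One inclusion is \eqref{eq:kkt}. For the other, take a time allocation of total length $\rho_k(z^*)$ that serves $z^{*(k)}$. Complementary slackness with $y\in\mc Y_k^*$ gives both the optimality conditions \eqref{eq:foc} and the last constraint in \eqref{eq:constr}. The limit in Corollary~\ref{cor:a}(ii) is thus an equilibrium, with a control $u\in\omega(x^\infty)$ such that $CPu\ge a$ and $(x^\infty)^T(CPu-a)=0$. For $\theta=0$, this recovers and strengthens \cite[Theorem 1]{NC}.
\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}
Take one cell with $\lambda=c$ and $R=0$. Its node is critical, and Proposition~\ref{prop:corr} gives $d=-\sqrt{c\xi/2}$ and $h=\sqrt{2c\xi}$. This agrees with the closed loop $\dot x=c\xi/(x+\xi)$. Permanent service would keep this queue constant, so the growth on the boundary of $\mc Z$ is due to the overhead.
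\end{example}

\begin{example}
Traffic enters cell $1$ at rate $4/3$, passes through cells $2$ and $3$, and leaves. Cells $1$ and $3$ have unit capacity and are served in separate phases by node $A$. Cell $2$ is served by node $B$. The projection $\Pi$ divides $(f_1,f_3)$ by $\max\{1,f_1+f_3\}$ and truncates $f_2$ at $c_2$. For $c_2\ge2/3$ we find
$$z^*=(2/3,\,2/3,\,1/3)\,,\qquad g=(2/3,\,0,\,1/3)\,,$$
so $A$ is overloaded. If $c_2>2/3$, then $B$ is underloaded and $x_2(t)\to2\xi_B/(3c_2-2)$. This includes capacities below the nominal flow $a_2=4/3$. If $c_2=2/3$, then $B$ is critical. The conditions of Proposition~\ref{prop:corr} become $d_1+d_3=0$, $q_1=q_3$, $d_2<0$, and $h_2d_2=-c_2\xi_B$. They give
$$x(t)=\frac t3\,(2,\,0,\,1)+\frac19\sqrt{\frac{3\xi_Bt}{13}}\;(-8,\,26,\,-10)+o(\sqrt t)$$
for all initial conditions and all bounded travel times.
\end{example}

\section{Conclusion}

In an in-connected network under GPA control, with constant demand and bounded delays, stability is decided node by node by the traffic equation \eqref{eq:traffic}. Underloaded nodes remain stable next to diverging ones, also under small persistent changes of the demand. The model has unlimited storage, so spillback from congested cells is not covered. Large variations of the demand and discrete signal cycles are also left open.

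\appendix
\subsection{Proofs of the lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gpa}]
The function $G$ is the supremum of the affine functions $H(\cdot,\nu)$ over $\nu$ in the interior of $\mc U$, so it is lower semicontinuous. It is upper semicontinuous because $H$ is jointly upper semicontinuous and $\mc U$ is compact.

The other claims separate over the nodes, so we fix a node and drop its index. Let $\zeta=CPu$ and $m=1-\1^Tu$. As the maximum is finite, $m>0$, and $z_i=\zeta_i>0$ whenever $x_i>0$. The optimality conditions for \eqref{eq:gpa} are
\begin{equation}\label{eq:foc}
\sum_{i:\,x_i>0}\frac{x_ic_iP_{il}}{\zeta_i}\le\frac\xi m\quad\text{for every phase $l$, with equality if }u_l>0\,.
\end{equation}
Put $y_i=mx_i/(\xi\zeta_i)$ if $x_i>0$, and $y_i=0$ otherwise. By \eqref{eq:foc}, $y\in\mc Y$ and $mX/\xi=y^T\zeta=\1^Tu=1-m$. Hence $m=\xi/(X+\xi)$. Also $y^Tz\le\rho(z)\le\1^Tu=y^T\zeta=y^Tz$. This proves \eqref{eq:kkt} and $G(x)=\tilde H(x,z)$. Finally, since $-\log r=\psi(r)+1-r$ and $\psi\ge0$,
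$$\tilde H(x,z)-\tilde H(x,v)-\sum_{i:\,x_i>0}x_i\psi\Big(\frac{v_i}{z_i}\Big)
\ge\sum_{i:\,x_i>0}x_i\Big(1-\frac{v_i}{z_i}\Big)+\xi\Big(1-\frac{1-\rho(v)}m\Big)
=(X+\xi)\big(\rho(v)-y^Tv\big)\,,$$
and the last expression is nonnegative.
\end{IEEEproof}

\medskip

The function $G$ need not be Lipschitz near the boundary of the orthant, so differentiating it along a solution needs care; compare \cite[Lemmas 5 and 6]{Massoulie}. We use the following one-sided chain rule.

\begin{lemma}\label{lem:chain}
Consider an $\eps$-solution and a bounded measurable function $f$ on $[s,t_1]$ such that $\sum_{i:\,x_i>0}\dot x_i\log z_i\le f$ almost everywhere. Then $G(x(t_1))-G(x(s))\le\int_s^{t_1}f$.
\end{lemma}
\begin{IEEEproof}
If not, there is $\iota>0$ such that the continuous function $F(t)=G(x(t))-\int_s^tf-\iota t$ has $F(t_1)>F(s)$. For $\mc J\subseteq\mc E$ and an integer $N\ge1$, let $\mc T_{\mc J,N}$ be the set of $t\in[s,t_1]$ at which $x(t)$ has support $\mc J$ and $x_j(t)\ge1/N$ for $j\in\mc J$. These countably many sets cover $[s,t_1]$. For $t,t'\in\mc T_{\mc J,N}$, \eqref{eq:opt} at time $t'$ with $v=z(t)$ gives
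\begin{equation}\label{eq:subgrad}
G(x(t))-G(x(t'))\le\sum_{j\in\mc J}\big(x_j(t)-x_j(t')\big)\log z_j(t)\,.
\end{equation}
By \eqref{eq:kkt}, $c_jx_j/(X_k+\xi_k)\le z_j\le c_j$ for $j\in\mc E_k$, so the logarithms in \eqref{eq:subgrad} are bounded on $\mc T_{\mc J,N}$. Hence $F$ is Lipschitz on each of these sets, and maps null sets to null sets.

Call $t$ regular if $x$ is differentiable at $t$, the assumed inequality holds at $t$, $\int_s^tf$ has derivative $f(t)$, and $t$ is a limit from the left of points of some $\mc T_{\mc J,N}$ that contains it. A subset of $\R$ has only countably many points isolated from the left, so almost every $t$ is regular. At a regular $t$, \eqref{eq:subgrad} gives $F(t)-F(t')\le(t-t')(-\iota+o(1))<0$ along a sequence $t'\uparrow t$. So the first time at which $F$ reaches a level in $(F(s),F(t_1))$ is never regular. The image of a null set under $F$ thus contains an interval, a contradiction.
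\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Lemma~\ref{lem:energy}]
Let $r_i=z_i/z_i^\circ$, which is at most $2c_i/z_i^*$, and let $U_i=z_i^\circ\phi(r_i)$. A superscript $\tau$ denotes evaluation at time $t-\tau$. Consider a time $t>0$ at which \eqref{eq:dyn} holds. If $z_i>0$, multiply \eqref{eq:dyn} by $\log r_i$ and use \eqref{eq:young}:
\begin{equation}\label{eq:cell}
\dot x_i\log r_i\le\hat\lambda_i\Theta(1,r_i)+\sum_j\int(\hat R_{ji}z_j^\circ)^\tau\,\Theta(r_j^\tau,r_i)\,\pi_{ji}(\de\tau)-z_i^\circ\big(\phi(r_i)+r_i-1\big)\,.
\end{equation}
Note that $\dot x_i=0$ whenever $x_i=0$, because $x_i\ge0$. If $z_i=0$, then $x_i=0$ by \eqref{eq:kkt}, so every inflow term in \eqref{eq:dyn} vanishes. Since $\Theta(0,0)=0$, the right-hand side of \eqref{eq:cell} is then zero. Thus \eqref{eq:cell} holds for all cells, with the left-hand side read as zero when $x_i=0$.

As $\Theta$ is bounded on bounded sets, replacing $(\hat\lambda,\hat R)$ by $(\lambda,R)$ in \eqref{eq:cell} costs at most $L\eps$. Summing over the cells, we get
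\begin{equation}\label{eq:sum}
\sum_{i:\,x_i>0}\dot x_i\log r_i\le\Big[\sum_{i,j}R_{ji}\int U_j^\tau\,\pi_{ji}(\de\tau)-\sum_jU_j\Big]+\sum_ig_i^\circ(r_i-1)-Q+L\eps\,,
\end{equation}
where
$$Q=\sum_i\lambda_i(1-\sqrt{r_i})^2+\sum_{i,j}R_{ji}\int(z_j^\circ)^\tau\Big(\sqrt{r_j^\tau}-\sqrt{r_i}\Big)^2\pi_{ji}(\de\tau)\,.$$
Since $U_j\ge0$ and $R\1\le\1$, the integral of the bracket over $[s,t]$ is at most $\sum_j\int_{s-\theta}^sU_j\le LD^\circ(s)$. Apply Lemma~\ref{lem:chain}, with $f$ equal to the right-hand side of \eqref{eq:sum} plus $\dot x^T\log z^\circ$, and subtract the increment of $x^T\log z^\circ$. This yields
\begin{equation}\label{eq:withQ}
V^\circ(t)+\int_s^tQ\le V^\circ(s)+LD^\circ(s)+L\eps(t-s)+\int_s^t\Gamma^\circ\,.
\end{equation}

It remains to bound $\int_s^tQ$ from below. Put $A_i=\int_s^t(1-\sqrt{r_i})^2$ and $B=\int_s^tQ+D^\circ(s)$. If $\lambda_i>0$, then $A_i\le LB$. If $R_{ji}>0$, integrate
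$$(1-\sqrt{r_i})^2\le2\Big(1-\sqrt{r_j^\tau}\Big)^2+2\Big(\sqrt{r_j^\tau}-\sqrt{r_i}\Big)^2$$
with respect to $\pi_{ji}$ and over $[s,t]$ to get $A_i\le2A_j+LB$. By Assumption~\ref{as:in}, $A_i\le LB$ for all $i$. Since $|z_i-z_i^\circ|\le L|1-\sqrt{r_i}|$,
$$\int_s^tD^\circ\le(1+\theta)\int_s^t\|z-z^\circ\|^2+\theta D^\circ(s)\le LB\,.$$
Hence $\int_s^tQ\ge\alpha\int_s^tD^\circ-D^\circ(s)$ for some $\alpha>0$, and the claim follows from \eqref{eq:withQ}.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Lemma~\ref{lem:osc}]
The constants in this proof do not increase when $\delta$ is reduced. Let $J=\int_s^t(z-z^*)$ and $N=\|J_{\mc B}\|$, and note that $\|J_{\mc A}\|\le\Lambda$. Integrating \eqref{eq:dyn}, with bounded flows and delays, gives
$$\big\|x(t)-x(s)-g(t-s)+(I-R^T)J\big\|\le L\big(1+\eps(t-s)\big)\,.$$
Since $g_{\mc B}=\mu_{\mc B}=0$, it follows that $|x_i(s)/z_i^*-\frac12(S_{\mc B\mc B}J_{\mc B})_i|\le L\Lambda$ for $i\in\mc B$. The submatrix $S_{\mc B\mc B}$ has a positive definite symmetric part by Proposition~\ref{prop:corr}. Hence
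\begin{equation}\label{eq:osc1}
\|x_{\mc B}(s)\|\le L(N+\Lambda)\,,\qquad\Sigma:=\sum_{i\in\mc B}\frac{J_ix_i(s)}{z_i^*}\ge\frac{N^2}L-L\Lambda N\,.
\end{equation}

Next we bound $\Sigma$ from above. Let $p$ be as in \eqref{eq:near} at time $s$. Its blocks at underloaded nodes are bounded by $L$, and setting them to zero gives a vector $\hat p\in\mc N$. The cone $\mc N$ is generated by a fixed finite set of nonnegative vectors. Write $\hat p$ as a nonnegative combination of them and delete the generators that vanish on $\mc B$. Each remaining coefficient is at most $L\|p_{\mc B}\|$. We obtain $p'\in\mc N$ with $p'_{\mc B}=\hat p_{\mc B}$ and $\|p'\|\le L\|x_{\mc B}(s)\|$. By \eqref{eq:normal}, $p'^TJ\le0$, so
$$p_{\mc B}^TJ_{\mc B}\le LN-(p'_{\mc A})^TJ_{\mc A}\le LN+L\|x_{\mc B}(s)\|\Lambda\,.$$
Also $|x_i(s)/z_i^*-p_i|\le L\delta x_i(s)$, whence $\Sigma\le LN+L\|x_{\mc B}(s)\|(\Lambda+\delta N)$. Combining this with \eqref{eq:osc1} and $\Lambda\ge1$ gives
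$$N^2\le L\big(\delta N^2+\Lambda N+\Lambda^2\big)\,.$$
If $\delta$ is so small that $L\delta\le1/2$ for this constant, then $N$ is at most a constant multiple of $\Lambda$. The claim now follows from \eqref{eq:osc1}.
\end{IEEEproof}

\end{document}
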